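# Crashing a Learned Controller by Poisoning Its Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much harm an attacker can do to a batch linear quadratic regulator (LQR) learner by changing only the rewards. The learner's estimate of the dynamics stays clean, and the Riccati equation stabilizes that estimate whatever the rewards are. One might therefore expect enough data to rule out a crash. It does not. For almost every underactuated plant with at least two inputs, and however large the sample size $T$, a fixed number of poisoned rewards gives the true closed loop an arbitrarily large spectral radius. We determine the optimal attack cost up to constants. We then show that every learner either can be crashed in this way or has constant excess loss on some clean task. Finally, we find the minimax excess loss over all losses of condition number at most $\kappa$, and a simple crash-proof learner that attains it. With at least two inputs the rate is $\Theta(\min\{1,\kappa/T\})$, so no finite batch suffices for all rewards. With one input and $n$ states, accuracy $\eta$ for all rewards takes $\Theta(\eta^{-(2n-2)})$ samples.

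## 1 Introduction

Ma, Zhang, Sun and Zhu [13] introduced policy poisoning, in which an attacker edits the rewards of a training set so that a batch learner adopts a chosen policy. Their tabular victim can be forced into any policy. Their LQR victim appears better protected, because it only outputs gains that solve a Riccati equation. Accordingly, their attack sends a vehicle to the wrong destination but leaves its feedback loop stable.

Whether this protection is real is a basic question for the security of learned control. It is also a question about learning: does a good estimate of the dynamics give a good controller for *every* reward? For tabular and linear MDPs the answer is yes, with polynomially many samples [5, 23].

We show that for linear control the answer is no. The attacker can choose a loss that amplifies the learner's own estimation error until the plant diverges. Our main contribution is a sharp account of this effect for almost every underactuated plant. We first treat the certainty-equivalent victim of [13], for which crashes begin when the condition number of the fitted loss reaches order $T$. We then treat arbitrary victims and determine the best accuracy that any defense can keep.

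## 2 Related Work

Reward poisoning and its defenses have been studied extensively in tabular and linear MDPs [1, 2, 16]. For LQR, Huang and Zhu [4] bound the effect of small changes to the cost and force feasible target gains by convex programming. Other attacks on data-driven control change the recorded states or inputs [7, 17, 18]. Our attacker cannot touch those.

For a fixed loss, certainty equivalence has excess loss $O(1/T)$ [14, 19], and robust synthesis can certify stability [3]. The certainty-equivalence bounds deteriorate quickly with the condition number $\kappa$ of the loss. For $R=I$ and $Q\succeq I$, Simchowitz and Foster [19] require an estimation error $O(\|X\|^{-5})$, where $X$ solves the Riccati equation. On a fixed plant this means $T\gtrsim\kappa^{10}$. We show that the true threshold is $T\asymp\kappa$, although our constants are not explicit in the plant. Tsiamis et al. [22] construct special plants that are hard to learn to control. Our lower bounds come from the loss and hold near almost every underactuated plant.

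The mechanism behind our attack is the high gain of cheap control [9]. Classical examples show that optimal regulators can have arbitrarily small robustness margins [11, 20], and singular control problems can depend discontinuously on their data [21]. What we add is an attack driven by the actual estimation error, matching upper bounds, and lower bounds for all learners. The proofs use Luenberger's canonical coordinates [12], Kalman's frequency identity [6], the closed-loop response calculus of [3], and Le Cam's two-point method.

## 3 Preliminaries

A plant $\Theta=[A\ B]$ evolves as
$$s_{t+1}=As_t+Ba_t+w_t,\qquad s_t\in\mathbb R^n,\quad a_t\in\mathbb R^m,\quad w_t\sim\mathcal N(0,\sigma^2I),\quad\sigma>0.$$
A loss has the form $\ell_\theta(s,a)=s^\top Qs+q^\top s+a^\top Ra+q_0$ with $Q\succeq0$ and $R\succ0$. Its parameter $\theta$ has dimension $d=\binom{n+1}2+\binom{m+1}2+n+1$. The terms $q,q_0$ do not affect the optimal feedback gain. We write $W=\operatorname{diag}(Q,R)$ and call $\kappa(W)=\|W\|/\lambda_{\min}(R)$ the *condition number* of the loss. Matrix norms without a subscript are operator norms, and $\operatorname{spr}$ is the spectral radius.

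For a discount factor $\gamma\in(0,1]$, the loss of a gain $K$ is
$$J_\Theta(K;W)=\sum_{t\ge0}\gamma^t\Big\|W^{1/2}\begin{bmatrix}I\\K\end{bmatrix}(A+BK)^t\Big\|_F^2 .$$
Up to a constant factor, this is the expected discounted quadratic loss from $s_0\sim\mathcal N(0,I)$, or the average loss if $\gamma=1$. We say that $K$ *crashes* the plant if $\operatorname{spr}(\sqrt\gamma(A+BK))\ge1$, and we then set $J=\infty$. This is stronger than the mild instability that discounting alone can cause [15]. The *excess loss* of $K$ is $J_\Theta(K;W)-J^*_\Theta(W)$, where $J^*_\Theta(W)=\inf_KJ_\Theta(K;W)$.

The training set consists of $T$ items $(s_t,a_t,r_t,s_t')$ from independent episodes of a fixed length. Initial states and actions are independent standard Gaussians. The clean rewards are $r^0_t=-\ell_{\theta^0}(s_t,a_t)$. The victim of [13] works in two steps.

**Step 1.** It estimates $\hat\Theta$ by least squares and fits the loss by
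$$\hat\theta=\arg\min_{Q\succeq0,\ R\succeq\epsilon I,\ q,\ q_0}\ \sum_t(\ell_\theta(s_t,a_t)+r_t)^2,\tag{1}$$
where $0<\epsilon\le\lambda_{\min}(R^0)$.

**Step 2.** It outputs the gain $\hat K$ given by the stabilizing solution of the Riccati equation for $(\hat\Theta,\hat W)$.

From now on we absorb $\sqrt\gamma$ into $\Theta$ and $\hat\Theta$, which reduces everything to $\gamma=1$. We fix a plant $\Theta_0$ with the following properties.

**Assumption 1.** (i) $m<n$, and the first $n$ columns of $[B,AB,A^2B,\dots]$ are linearly independent. (ii) $A$ has no eigenvalue on the unit circle.

This holds for almost every plant with $m<n$, and for the vehicle in [13]. Let $\mathcal U$ be a closed ball around $\Theta_0$, and let $\mathcal U'$ be the ball of twice the radius. We take the radius small enough that Assumption 1 holds on $\mathcal U'$ and one gain $\bar K$ stabilizes all of $\mathcal U'$.

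Positive constants $c,C$ may change from line to line. They may depend on $\Theta_0$, $\mathcal U$, $\gamma$, the sampling scheme, the clean loss, and the parameters $\alpha,p$ below. They never depend on $T,\epsilon,\rho,\kappa$ or the poisoned loss.

## 4 Crash Attacks

We keep the powers of the attacker in [13] and change its goal.

**Knowledge of the attacker.** It sees the clean training set and knows the learner.

**Available actions of the attacker.** It replaces $\mathbf r^0$ by any vector $\mathbf r$. States and actions stay as they are.

**Attacker's goals.** Given $\rho\ge1$, it wants $\operatorname{spr}(A+B\hat K)\ge\rho$ on the *true* plant. We write $\operatorname{cost}_\alpha(\rho)$ for the infimum of $\|\mathbf r-\mathbf r^0\|_\alpha$ over attacks that achieve this.

### 4.1 Crashing a Certainty-Equivalent Victim

Proofs are given in the supplementary material. We begin with feasibility.

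**Theorem 1.** *Let $m\ge2$, let the true plant be $\Theta_0$, and suppose there are at least $d$ episodes. With probability one, for every $\rho\ge1$ the attacker can change at most $d$ rewards so that*
$$\operatorname{spr}(\hat A+\hat B\hat K)\le1/\rho\qquad\text{and}\qquad\operatorname{spr}(A+B\hat K)\ge\rho .$$

Thus the learner's model puts every closed-loop pole near zero while the real plant diverges at any chosen rate. The poisoned loss is positive definite and is built from $\hat\Theta$. The true plant only determines how large one scalar parameter must be.

To bound the attack cost we need to know which losses are safe. For $|z|=1$, put $G(z)=(zI-A)^{-1}B$ and
$$\lambda(z)=\lambda_{\min}\big(R+G(z)^*QG(z)\big)\ \ge\ \lambda_{\min}(R).$$
We write $\oint$ for the average over the unit circle.

**Theorem 2.** *Let $m\ge1$, $\Theta\in\mathcal U$, $\hat\Theta\in\mathcal U'$, $\|\hat\Theta-\Theta\|\le\delta$ and $\|W\|\le1$. Let $\hat K$ be optimal for $(\hat\Theta,W)$.*

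*(a) If $\hat K$ crashes $\Theta$, then $\operatorname{spr}(A+B\hat K)\le C\delta\sqrt{\kappa(W)}$.*

*(b) If $\delta^2\le c\min_z\lambda(z)$, then $\hat K$ stabilizes $\Theta$ and its excess loss is at most $C\delta^2\oint1/\lambda$.*

Since $\delta\asymp T^{-1/2}$, all losses with $\kappa(W)\le cT$ are safe at once. Our attack uses $\kappa(W)=O(\rho^2T)$, so part (a) is tight when $m\ge2$. This determines the cost.

**Theorem 3.** *Let $m\ge2$, $1<\alpha<\infty$ and $p\in(0,1)$, and let the true plant be $\Theta_0$. For all large $T$, with probability at least $1-p$, for all $\rho\ge1$ and all admissible $\epsilon$,*
$$c\,(1+\epsilon\rho^2T)\,T^{1/\alpha}\le\operatorname{cost}_\alpha(\rho)\le C\,(1+\epsilon\rho^2T)\,T^{1/\alpha}.$$

The floor $\epsilon$ was introduced in [13] to make the minimum in (1) exist. It turns out to set the price of a crash. When $\epsilon=O(1/T)$, a crash costs $\Theta(T^{1/\alpha})$, the same order as replacing the loss by another fixed loss. A fixed floor multiplies this price by $T$, but it does not prevent the attack.

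### 4.2 Crashing an Arbitrary Victim

Now let a learner be any map, possibly randomized, from training sets to gains. In this subsection losses have $q=0$ and $q_0=0$. The next result says that a learner that is accurate on one particular clean task can be crashed.

**Theorem 4.** *Let $m\ge2$. There is $\eta_0>0$ with the following property. For every $p\in(0,1)$, $\rho\ge1$ and large $T$, there are a plant $\Theta'\in\mathcal U$ and a loss $W^\dagger\succ0$, with $\|W^\dagger\|=1$ and $\kappa(W^\dagger)\le C\rho^2T$, such that every learner given rewards generated by $W^\dagger$ satisfies*
$$\Pr_{\Theta'}\big[\operatorname{spr}(A'+B'\hat K)\ge\rho\big]\ \ge\ \Pr_{\Theta_0}\big[J_{\Theta_0}(\hat K;W^\dagger)-J^*_{\Theta_0}(W^\dagger)\le\eta_0\big]-p .$$

On $\Theta'$ the attacker simply relabels the rewards according to $W^\dagger$. It does not need to know the learner.

A defense must therefore give up some accuracy, and we now determine how much. For $\kappa\le\infty$, let $\mathcal W_\kappa$ be the set of losses with $\|W\|=1$ and $\kappa(W)\le\kappa$. Let $\mathcal R_T(\kappa)$ be the infimum of all $\eta$ for which some learner has this guarantee: on every $\Theta\in\mathcal U$, with probability at least $3/4$, its excess loss is at most $\eta$ whichever $W\in\mathcal W_\kappa$ generates the rewards.

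The *floored learner* makes the floor relative to the size of the fitted loss. It runs Step 2 with $\hat W+tI$ in place of $\hat W$, where
$$t=\max\{0,\ C_1\|\hat W\|/T-\lambda_{\min}(\hat R)\}$$
and $C_1\ge1$ is a large constant. Its Step 1 only imposes $R\succeq0$, and it outputs $\bar K$ if $\hat W=0$.

**Theorem 5.** *Let $\kappa_T=\min\{\kappa,T\}$. For all sufficiently large $\kappa_T$,*
$$\mathcal R_T(\kappa)=\begin{cases}\Theta\big(\kappa_T/T\big),&m\ge2,\\[3pt] \Theta\big(\kappa_T^{\,1-\frac1{2n-2}}\big/T\big),&m=1.\end{cases}$$
*The floored learner attains both rates. Moreover, for any $p$ and a suitable $C_1$, with probability at least $1-p$ no reward poisoning of any size makes it crash the plant.*

For a fixed clean loss the floor is inactive once $T$ is large, so the defense then costs nothing. Taking $\kappa=\infty$ gives the sample complexity of reward-free control.

**Corollary 6.** *If $m=1$, then $\Theta(\eta^{-(2n-2)})$ samples are necessary and sufficient, as $\eta\to0$, for excess loss $\eta$ on all losses of norm one. If $m\ge2$, no number of samples suffices once $\eta$ is below a constant.*

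The lower bounds hold even if the loss is announced before the data are collected. They use the sampling scheme only through fact (S3) below, so they apply to any exploration rule under which states and actions have bounded second moments.

## 5 An Example

We illustrate the attack by a hand calculation on the vehicle of [13]. Here $\gamma=0.9$ and we leave the matrices unscaled, so a crash means spectral radius at least $1/\sqrt{0.9}\approx1.054$. Suppose that on each axis the learner's model of position and velocity is $p^+=p+0.1v$ and $v^+=0.95v+0.1a$. The attacker supplies a multiple of the loss
$$(p_x+0.1v_x)^2+\Big(p_x-\frac{p_y+0.1v_y}{L}\Big)^2+\tau\big(\|s\|^2+\|a\|^2\big).$$
As $\tau\to0$, the learned controller tends to
$$a_x=-100p_x-19.5v_x,\qquad a_y=-100p_y-19.5v_y+100L(p_x+0.1v_x).$$
On the model, all four closed-loop poles are zero.

Suppose the real vehicle differs in one entry, so that a term $b\,a_y$ leaks into $v_x^+$. The characteristic polynomial becomes
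$$z\big[z^3-10bL(z-1)(z-0.95)\big].$$
Take $|b|=10^{-3}$, roughly the standard error for the 400 samples and noise level $0.01$ in [13], and take $L=100$. The spectral radius is about $1.31$ if $b>0$ and about $2.13$ if $b<0$. For this plant $d=18$, so 18 poisoned rewards suffice at any sample size.

## 6 Conclusion

The Riccati equation does not protect a learned controller from poisoned rewards. A batch of size $T$ supports losses of condition number up to order $T$. With two or more inputs, beyond that point every learner must risk a crash or give up accuracy, and a relative floor on the loss gives the optimal trade-off. Our results leave open the dependence of the constants on the plant, the fully actuated case, and whether nonlinear controllers can improve the single-input rate.

# Supplementary Material

## A Standard Facts

**Sampling.** Let $\Phi\in\mathbb R^{T\times d}$ be the feature matrix, so that $(\Phi\theta)_t=\ell_\theta(s_t,a_t)$.

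- **(S1)** With at least $d$ episodes, $\Phi$ has rank $d$ almost surely and $\hat\Theta$ has a density. Indeed, the features are linearly independent polynomials, and the first state-action pair of each episode has a density. Also, given everything except the last noise of each episode, $\hat\Theta$ is almost surely a nondegenerate Gaussian.
- **(S2)** By the central limit theorem over episodes, $\sqrt T(\hat\Theta-\Theta)$ tends to a nondegenerate Gaussian. By Chebyshev's inequality, for each $p$ and large $T$ we have $\|\hat\Theta-\Theta\|\le C/\sqrt T$ with probability at least $1-p$, uniformly on $\mathcal U$.
- **(S3)** For $\Theta,\Theta'\in\mathcal U$, the laws of the transitions are within $C\sqrt T\|\Theta-\Theta'\|$ in total variation. This follows from Pinsker's inequality, since their KL divergence is a constant times $\sum_t\mathbb E\|(\Theta-\Theta')(s_t,a_t)\|^2$.
- **(S4)** Fix a finite $\nu\ge1$. By the law of large numbers, with probability tending to one, $\|\Phi\theta\|_2^2\ge cT\|\theta\|^2$ and $\|\Phi\theta\|_\nu\le CT^{1/\nu}\|\theta\|$ for all $\theta$.

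**Control.** Suppose $(A,B)$ is stabilizable, $R\succ0$ and $Q\succeq0$. Suppose also that either $Q\succ0$ or $A$ has no eigenvalue on the unit circle. Then the Riccati equation has a stabilizing solution [10]. That is, there are $X\succeq0$ and a stabilizing gain $K_\star$ with
$$X=Q+A^\top X(A+BK_\star),\qquad RK_\star+B^\top X(A+BK_\star)=0.\tag{2}$$
Put $H=R+B^\top XB$. Completing the square gives, for complex $x,a$ and $x^+=Ax+Ba$,
$$x^*Qx+a^*Ra=x^*Xx-(x^+)^*Xx^++\|H^{1/2}(a-K_\star x)\|^2.\tag{3}$$
Summing (3) shows that $K_\star$ is optimal among all square-summable trajectories from $x$, with value $x^*Xx$. In particular $X\succeq Q$.

The *response* of a stabilizing gain $K$ is $M_K(z)=\begin{bmatrix}I\\K\end{bmatrix}(zI-A-BK)^{-1}$. Write $M_\star=M_{K_\star}$, and let $\|\cdot\|_W$ be the seminorm of $\langle E,F\rangle=\operatorname{Re}\oint\operatorname{tr}(E^*WF)$. By Parseval's identity, $J_\Theta(K;W)=\|M_K\|_W^2$, and
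$$J_\Theta(K;W)-J_\Theta^*(W)=\oint\|H^{1/2}(K-K_\star)(zI-A-BK)^{-1}\|_F^2\ \ge\ \lambda_{\min}(R)\|K-K_\star\|_F^2,\tag{4}$$
$$J_\Theta(K;W)-J^*_\Theta(W)=\|M_K-M_\star\|_W^2.\tag{5}$$
The equality in (4) is the sum of (3) along the trajectories of $K$, and the inequality keeps only the first time step. Equation (5) is Pythagoras' theorem, since the optimal trajectory minimizes a squared seminorm over an affine space.

## B Proof of Theorem 1

We first construct a bounded loss whose optimal gain is very large. Let $m\ge2$, and let $\Theta$ satisfy Assumption 1(i).

Write $b_1,\dots,b_m$ for the columns of $B$. The first $n$ columns of $[B,AB,\dots]$ form a basis $\{A^ib_j:0\le i<k_j\}$, where $k_1\ge\dots\ge k_m\ge k_1-1$ and $k_1\ge2$. Let $g_{j,1}$ be the row vector of the dual basis that corresponds to $A^{k_j-1}b_j$. Put $g_{j,i}=g_{j,1}A^{i-1}$ for $1\le i\le k_j$.

For $i<k_j$, each $A^{i-1}b_l$ is a basis vector other than $A^{k_j-1}b_j$, so $g_{j,i}B=0$. For the same reason, the matrix $D$ with rows $g_{j,k_j}B$ is unit upper triangular. The rows $g_{j,i}$ are linearly independent: multiplying a linear relation by $B,AB,\dots$ in turn eliminates its coefficients, starting from $i=k_j$. All these objects are rational functions of $\Theta$. Replacing $(A,B)$ by $(SAS^{-1},SB)$ replaces $g_{j,i}$ by $g_{j,i}S^{-1}$ and leaves $D$ unchanged.

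For real $L$ with $|L|\ge1$, let $F_L\in\mathbb R^{m\times n}$ have $j$-th row $g_{j,k_j}$ for $j\ne2$, and second row $g_{1,1}-g_{2,k_2}/L$. For $0<\tau\le1$ define
$$W_{L,\tau}=\operatorname{diag}(F_L^\top F_L,0)+\tau I,\qquad K_L=-(F_LB)^{-1}F_LA,\qquad u=D^{-1}e_2,\qquad f=g_{1,2}.$$
The column $u$ and the row $f$ are nonzero, and $c\le\|W_{L,\tau}\|\le C$.

**Lemma 7.** *We have $K_L=K^\circ+Luf$ with $K^\circ$ independent of $L$, and $A+BK_L$ is nilpotent. The optimal gain for $W_{L,\tau}$ satisfies $\|K_\star-K_L\|_F\le C\sqrt\tau L^2$, where $C$ is locally uniform in $\Theta$.*

*Proof.* We have $F_LB=\operatorname{diag}(1,-1/L,1,\dots,1)D$, so $\|(F_LB)^{-1}\|\le C|L|$. Let $F^\circ$ have rows $g_{j,k_j}$. Then $K_L=-D^{-1}(F^\circ-Le_2g_{1,1})A$, which has the stated form.

In the coordinates $x_{j,i}=g_{j,i}s$, the closed loop of $K_L$ is
$$x^+_{j,i}=x_{j,i+1}\ \ (i<k_j),\qquad x^+_{j,k_j}=0\ \ (j\ne2),\qquad x^+_{2,k_2}=Lx_{1,2}.$$
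Every trajectory therefore vanishes within $n$ steps. The first chain does not depend on $L$, so all states and actions are affine in $L$. Hence $J_\Theta(K_L;I)\le CL^2$.

Since $F_L(A+BK_L)=0$, we get $J_\Theta(K_L;W_{L,\tau})\le\|F_L\|_F^2+C\tau L^2$. For any $K$, the first two time steps give
$$J_\Theta(K;W_{L,\tau})\ge\|F_L\|_F^2+\|F_LB(K-K_L)\|_F^2.$$
Taking $K=K_\star$ yields $\|F_LB(K_\star-K_L)\|_F\le C\sqrt\tau|L|$. The bound on $(F_LB)^{-1}$ finishes the proof. ∎

We will often take $\tau=\beta^2/L^2$ with $0<\beta\le1$. Then
$$\|K_\star-Luf\|_F\le C(1+\beta|L|),\qquad\kappa(W_{L,\tau})\le CL^2/\beta^2.\tag{6}$$

*Proof of Theorem 1.* By (S1), $\hat\Theta$ satisfies Assumption 1(i) almost surely. Apply the construction to $\hat\Theta$, obtaining $\hat u$, $\hat f$ and $K_L$. On the true plant,
$$\operatorname{tr}(A+BK_L)=\operatorname{tr}(A+BK^\circ)+L\,\hat fB\hat u .$$
The coefficient $\hat fB\hat u$ is a rational function of $\hat\Theta$. It is not identically zero, because $B\hat u\neq0$ and a similarity transformation of $\hat\Theta$ moves $\hat f$ to any nonzero row while fixing $\hat u$. So it is nonzero almost surely.

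Choose $L$ so that the trace exceeds $n\rho$ in absolute value. Then $\operatorname{spr}(A+BK_L)>\rho$, while $\operatorname{spr}(\hat A+\hat BK_L)=0$. By Lemma 7 and continuity, the optimal gain for $(\hat\Theta,W_{L,\tau})$ satisfies both required inequalities when $\tau$ is small.

Let $\theta^\dagger$ describe the loss $(\epsilon/\tau)W_{L,\tau}$, with $q=0$ and $q_0=0$. It has the same optimal gain and is feasible in (1). Choose $d$ linearly independent rows of $\Phi$. By changing only the corresponding rewards, the attacker can solve the $d$ equations $\Phi^\top(\Phi\theta^\dagger+\mathbf r)=0$. Then $\theta^\dagger$ is the unique unconstrained least-squares fit, and hence the solution of (1). ∎

## C Proof of Theorem 2

The key step is that the weighted response of an optimal gain is bounded at every frequency, uniformly over all losses.

**Lemma 8.** *If $\Theta\in\mathcal U'$, $\|W\|\le1$ and $|z|=1$, then $\|W^{1/2}M_\star(z)\|\le C$ and $\|M_\star(z)\|\le C/\sqrt{\lambda(z)}$.*

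*Proof.* Comparison with $\bar K$ gives $\|X\|\le C$. Fix a unit vector $w\in\mathbb C^n$. Write $M_\star(z)w=(x,a)$ and $y=\|W^{1/2}(x,a)\|$. Then $a=K_\star x$, and $x^+=Ax+Ba$ satisfies $zx=x^++w$.

By (2), $Xx=Qx+A^\top Xx^+$. Multiplying by $z$ and substituting $zx=x^++w$ gives
$$(I-zA^\top)Xx^+=zQx-Xw .$$
By Assumption 1(ii) and compactness, $I-zA^\top$ has a bounded inverse. Also $\|Qx\|\le y$. Hence $\|Xx^+\|\le C(y+1)$. Now (3) gives
$$y^2=(x^++w)^*X(x^++w)-(x^+)^*Xx^+=2\operatorname{Re}(w^*Xx^+)+w^*Xw\le C(y+1),$$
so $y\le C$.

Every response $M$ on $\Theta$ satisfies $[zI-A,\ -B]M=I$. The difference of two responses therefore maps each vector to one of the form $\zeta=(G(z)a,a)$. For such vectors,
$$\|\zeta\|\le C\|a\|\le C\|W^{1/2}\zeta\|/\sqrt{\lambda(z)}.\tag{7}$$
Apply (7) to $(M_\star-M_{\bar K})w$, and use $\|M_{\bar K}\|\le C$ and $\lambda\le C$. ∎

*Proof of Theorem 2.* Let $\Delta=\Theta-\hat\Theta$, and let $\hat M$ be the response of $\hat K$ on $\hat\Theta$. For $|z|\ge1$,
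$$zI-A-B\hat K=(I-\Delta\hat M(z))(zI-\hat A-\hat B\hat K).\tag{8}$$

(a) Rescale $W$ to have norm one. Lemma 8 gives $\|\hat M\|\le C\sqrt{\kappa(W)}$ on the circle. The function $z\hat M(z)$ is analytic on $|z|\ge1$, including at infinity. By the maximum principle, $\|\hat M(z)\|\le C\sqrt{\kappa(W)}/|z|$ there. If $z$ is an eigenvalue of $A+B\hat K$ with $|z|\ge1$, then (8) forces $\|\Delta\hat M(z)\|\ge1$. Thus $|z|\le C\delta\sqrt{\kappa(W)}$.

(b) Let $\hat\lambda$ be the function $\lambda$ for $\hat\Theta$. Since $\sqrt\lambda$ is the least singular value of $W^{1/2}\begin{bmatrix}G\\I\end{bmatrix}$, we have $|\sqrt{\hat\lambda}-\sqrt\lambda|\le C\delta$. For small $c$ this gives $\hat\lambda\ge\lambda/4$. By Lemma 8, $\|\Delta\hat M\|$ and $\|\Delta M_\star\|$ are then at most $1/2$ on the circle.

By (8), no eigenvalue of the closed loop of $\hat K$ meets the circle as the plant moves along the segment from $\hat\Theta$ to $\Theta$. So $\hat K$ stabilizes $\Theta$. Symmetrically, $K_\star$ stabilizes $\hat\Theta$. The response of $\hat K$ on $\Theta$ and that of $K_\star$ on $\hat\Theta$ are
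$$M=\hat M(I-\Delta\hat M)^{-1},\qquad M'=M_\star(I+\Delta M_\star)^{-1}.$$
Hence all four responses satisfy both bounds of Lemma 8.

Let $e$ be the excess loss of $\hat K$ on $\Theta$, and let $e'$ be that of $K_\star$ on $\hat\Theta$. By (5), $e=\|M-M_\star\|_W^2$ and $e'=\|M'-\hat M\|_W^2$. Put
$$U=M-\hat M=M\Delta\hat M,\qquad U'=M_\star-M'=M_\star\Delta M',\qquad \omega^2=\delta^2\oint1/\lambda .$$
The pointwise bounds give $\|U\|_W,\|U'\|_W\le C\omega$. Expanding the squares,
$$e+e'=\|M\|_W^2-\|\hat M\|_W^2+\|M'\|_W^2-\|M_\star\|_W^2\le2\langle M,U\rangle-2\langle M_\star,U'\rangle+C\omega^2 .$$
Next,
$$\langle M,U\rangle-\langle M_\star,U'\rangle=\langle M-M_\star,U\rangle+\langle M_\star,(M-M_\star)\Delta\hat M\rangle+\langle M_\star,M_\star\Delta(\hat M-M')\rangle .$$
The first two integrands on the right are at most $C\delta\lambda^{-1/2}\|W^{1/2}(M-M_\star)\|_F$. By (7) for $\hat\Theta$, the third is at most $C\delta\lambda^{-1/2}\|W^{1/2}(\hat M-M')\|_F$. The Cauchy–Schwarz inequality gives $e+e'\le C\omega\sqrt{e+e'}+C\omega^2$. Therefore $e\le C\omega^2$. ∎

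## D Proof of Theorem 3

Write $\Theta_0-\hat\Theta=[\Delta_A\ \Delta_B]$ and $\alpha'=\alpha/(\alpha-1)$. We use (S2), (S4) and the continuity of $u$ and $f$. For large $T$, with probability at least $1-p$, the bounds of (S4) hold for $\nu\in\{\alpha,\alpha'\}$, and
$$\|\Theta_0-\hat\Theta\|\le C/\sqrt T,\qquad|\hat f\Delta_B\hat u|\ge c/\sqrt T.$$
We work on this event.

*Upper bound.* Construct $W_{L,\tau}$ from $\hat\Theta$ with $L\ge1$ and $\tau=\beta^2/L^2$. Its optimal gain $\hat K$ stabilizes $\hat\Theta$, so $|\operatorname{tr}(\hat A+\hat B\hat K)|\le n$. By (6),
$$|\operatorname{tr}(A+B\hat K)|\ge L|\hat f\Delta_B\hat u|-\frac{C(1+\beta L)}{\sqrt T}-n\ge\frac{(c-C\beta)L}{\sqrt T}-n-1.$$
Fix a small $\beta$ and take $L=C\rho\sqrt T$ with $C$ large. The right side is then at least $n\rho$, so $\operatorname{spr}(A+B\hat K)\ge\rho$.

The attacker sets $\mathbf r=-\Phi\theta^\dagger$, where $\theta^\dagger$ describes $(\epsilon/\tau)W_{L,\tau}$. Since $\|\theta^\dagger\|\le C\epsilon\rho^2T$, (S4) bounds the cost by $C(1+\epsilon\rho^2T)T^{1/\alpha}$.

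*Lower bound.* Let $\mathbf r$ be a successful attack with fit $\hat\theta$. Theorem 2(a) gives
$$\|\hat W\|\ge c\rho^2T\,\lambda_{\min}(\hat R).$$
For large $T$ this rules out $\|\hat W-W^0\|\le\lambda_{\min}(R^0)/2$. Hence $\|\hat W-W^0\|\ge c$, which also implies $\|\hat W\|\le C\|\hat W-W^0\|$. Since $\hat R\succeq\epsilon I$, we obtain $\|\hat\theta-\theta^0\|\ge c(1+\epsilon\rho^2T)$.

Put $v=\Phi(\hat\theta-\theta^0)$. Because $\theta^0$ is feasible in (1) and $\mathbf r^0=-\Phi\theta^0$, the optimality of $\hat\theta$ gives $(v+\mathbf r-\mathbf r^0)^\top v\le0$. By Hölder's inequality,
$$\|v\|_2^2\le\|\mathbf r-\mathbf r^0\|_\alpha\|v\|_{\alpha'}.\tag{9}$$
With (S4), this yields $\|\mathbf r-\mathbf r^0\|_\alpha\ge cT^{1/\alpha}\|\hat\theta-\theta^0\|$, as required. ∎

For $\alpha=2$, inequality (9) shows that the rewards $-\Phi\hat\theta$ produce the same fit as $\mathbf r$ at no greater cost. So with noiseless clean rewards and $\alpha=2$, the convex surrogate in [13] has the same optimal value as the bi-level problem it replaces.

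## E Proof of Theorem 4

Construct $W_{L,\tau}$ from $\Theta_0$ with $L\ge1$ and $\tau=\beta^2/L^2$. Let $W^\dagger$ be its normalization to norm one, and put $\eta_0=\beta^4$. Suppose $K$ has excess loss at most $\eta_0$ on $\Theta_0$. Then $K$ stabilizes $\Theta_0$, and (4) gives $\|K-K_\star\|_F\le C\beta L$. By (6), for a small fixed $\beta$ and all large $L$,
$$\|K-Luf\|_F\le\tfrac12L\|uf\|_F .$$

Let $A'=A$ and $B'=B+\delta(uf)^\top$, with $\delta=c/\sqrt T$. By (S3), we can choose $c$ so that the two data laws are within $p$ in total variation. Every $K$ as above satisfies
$$\operatorname{tr}(A'+B'K)=\operatorname{tr}(A+BK)+\delta\operatorname{tr}\big((uf)^\top K\big)\ge\tfrac12\delta L\|uf\|_F^2-n .$$
For $L=C\rho\sqrt T$ this is at least $n\rho$. So every gain that is accurate on $\Theta_0$ has spectral radius at least $\rho$ on $\Theta'$. The total variation bound gives the inequality of the theorem, and (6) bounds $\kappa(W^\dagger)$. ∎

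## F Proof of Theorem 5

When $m=1$, put $k=n-1$, $\chi_0(z)=\det(zI-A)$ and $N(z)=\operatorname{adj}(zI-A)B$. The leading coefficient of $N$ is $B$. By controllability, the entries of $N$ form a basis of the real polynomials of degree at most $k$ [8]. For any gain $K$,
$$\det(zI-A-BK)=\chi_0-KN,\qquad(zI-A-BK)N=(\chi_0-KN)B.\tag{10}$$

**Lemma 9.** *If $m=1$, $\Theta\in\mathcal U'$, $1\le\|W\|\le2$ and $R\ge\tau$ with $0<\tau\le1$, then $\oint1/\lambda\le C\tau^{\frac1{2k}-1}$.*

*Proof.* The case $R\ge1$ is immediate. Otherwise $Q\succeq vv^\top$ for a unit vector $v$. Then $\lambda\ge\tau+c|P|^2$, where $P=v^\top N$ has degree at most $k$ and coefficient norm at least $c$.

Factor $P=P_0\prod_{i=1}^k(\mu_iz-\nu_i)$ with $\max(|\mu_i|,|\nu_i|)=1$, so that $|P_0|\ge c$. If $|P(z)|\le y$, some factor has modulus at most $Cy^{1/k}$. Such points $z$ therefore occupy measure at most $Cy^{1/k}$ on the circle. Splitting the circle at the levels $y=2^j\sqrt\tau$ gives
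$$\oint1/\lambda\le C\sum_{j\ge0}\frac{(2^j\sqrt\tau)^{1/k}}{4^j\tau}\le C\tau^{\frac1{2k}-1}.\qquad∎$$

### Upper bounds

We work on the event $\|\hat\Theta-\Theta\|\le C/\sqrt T$, with $T\ge C_1$. Normalize the fitted loss $W$ to norm one. The floored loss $W'=W+tI$ has $\|W'\|\le2$ and $\lambda_{\min}(R')\ge C_1/T$. If $C_1$ is large, Theorem 2(b) applies to $W'/2$ for every possible fit. Thus no poisoning causes a crash.

Now let $W\in\mathcal W_\kappa$ generate the rewards, so that the fit equals $W$. If $t=0$, then $\lambda_{\min}(R)\ge1/\kappa_T$. Theorem 2(b) gives excess loss at most $C\kappa_T/T$. When $m=1$, Lemma 9 improves this to the claimed rate.

If $t>0$, then $\kappa_T\ge T/C_1$, and the excess loss for $W$ is at most
$$\big[J_\Theta(\hat K;W')-J^*_\Theta(W')\big]+\big[J^*_\Theta(W')-J^*_\Theta(W)\big].$$
Both terms are at most $C$, which is enough when $m\ge2$.

When $m=1$, the first term is at most $CT^{-1/(2k)}$ by Theorem 2(b) and Lemma 9. For the second, the function $\tau\mapsto J^*_\Theta(W+\tau I)$ is an infimum of nondecreasing affine functions. It is therefore concave and continuous on $[0,t]$. A supergradient at $\tau>0$ is $\oint\|M_\star\|_F^2$, where $M_\star$ is the optimal response for $W+\tau I$. By Lemmas 8 and 9 this is at most $C\tau^{1/(2k)-1}$. Integrating up to $t\le C_1/T$ gives $CT^{-1/(2k)}$.

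### Lower bounds

In each case we find a loss in $\mathcal W_\kappa$ and two plants in $\mathcal U$ within distance $c/\sqrt T$, such that no gain has excess loss below the claimed order on both. For small $c$, (S3) makes their data laws $1/4$-close in total variation. A learner that succeeded with probability $3/4$ on both would then give two disjoint events probabilities at least $3/4$ and $1/2$ under one law. This is impossible.

**Case $m\ge2$.** Construct $W=W_{L,\tau}$ from $\Theta_0$ with $L\ge1$ and $\tau=\beta^2/L^2$. Let $v$ satisfy $g_{1,1}v=1$ and $g_{j,i}v=0$ for all other $(j,i)$. Put
$$S=I+\tfrac2L\,v\,g_{2,k_2},\qquad\Theta_1=[SAS^{-1}\ \ SB].$$
Then $\|\Theta_1-\Theta_0\|\le C/L$. Since $k_1\ge2$, we also have $F_LS=F_{-L}$ and $fS^{-1}=f$. So the construction for $(\Theta_1,-L)$ yields the matrix $F_{-L}S^{-1}=F_L$. It therefore yields the *same* loss $W$, with the same $u$ and $f$.

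By (6), the optimal gains for $W$ on $\Theta_0$ and $\Theta_1$ are within $C(1+\beta L)$ of $Luf$ and $-Luf$ respectively. Fix $\beta$ small enough that they differ by at least $cL$ for large $L$. Take $L=c\sqrt{\kappa_T}$, so that $W/\|W\|\in\mathcal W_\kappa$.

Divide the segment from $\Theta_0$ to $\Theta_1$ into pieces of length at most $c/\sqrt T$. Since $L\le C\sqrt T$, at most $C\sqrt T/L$ pieces are needed. On some piece, the optimal gains at the two ends differ by at least $cL^2/\sqrt T$. By (4), at one of these ends any given gain has excess loss at least
$$c\,\tau L^4/T\ge c\,\kappa_T/T .$$

**Case $m=1$.** Choose real vectors $v,h$ with $v^\top N=(z-1)^k$ and $h^\top N=1$. Let $Q=vv^\top$ and $R=\tau=\|v\|^2/\kappa_T$, so that $W/\|W\|\in\mathcal W_\kappa$. Let
$$\Theta_\pm=[A\pm\delta Bh^\top\ \ B],\qquad\delta=c/\sqrt T\le\sqrt\tau .$$
Fix a gain $K$ that stabilizes both plants; any other gain has infinite excess loss on one of them. By (10), its closed-loop characteristic polynomials are $\chi_\pm=\chi_0-KN\mp\delta$. In particular $|\chi_+-\chi_-|=2\delta$.

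Let $\psi_\pm$ be the characteristic polynomials of the optimal closed loops on $\Theta_\pm$. Apply (3) on $\Theta_\pm$ with $x=N(z)$ and $a=\chi_0(z)\mp\delta$. Here $x^+=zx$, so on the unit circle
$$H_\pm|\psi_\pm|^2=|z-1|^{2k}+\tau|\chi_0\mp\delta|^2.\tag{11}$$
Also $1=(v^\top B)^2\le H_\pm\le C$.

Put $\xi_\pm=\psi_\pm/\chi_\pm-1$. Multiply the matrix in the integrand of (4) by $B$ and use (10). This shows that the excess losses of $K$ satisfy
$$e_\pm\ge c\oint|\xi_\pm|^2.\tag{12}$$

We next compare the two optimal loops. Let $\varphi=\psi_+/\psi_-$ and $g=\log|\varphi|^2$. Both polynomials are monic of degree $n$ with all roots inside the circle, so $\oint\varphi=1$ and $\oint g=0$. Since $|\chi_0|\ge c$ on the circle, (11) shows that $g$ is within $C\delta$ of a constant. Hence $|g|\le C\delta$, and
$$\oint|\varphi-1|^2=\oint(e^g-1-g)\le C\delta^2.\tag{13}$$

On the arc $|z-1|\le\tau^{1/(2k)}$, equation (11) gives $|\psi_\pm|\le C\sqrt\tau$. At a point of this arc where $|\xi_+|$ and $|\xi_-|$ are at most $1/2$, we have $|\chi_\pm-\psi_\pm|\le2|\xi_\pm||\psi_\pm|$. Therefore
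$$2\delta=|\chi_+-\chi_-|\le C\sqrt\tau\,\big(|\xi_+|+|\xi_-|+|\varphi-1|\big).$$
At the other points of the arc, the same inequality holds because $\delta\le\sqrt\tau$. Square it, integrate over the arc, and use (12) and (13):
$$e_++e_-\ge c\,\delta^2\tau^{\frac1{2k}-1}-C\delta^2 .$$
For large $\kappa_T$ the right side is at least $c\,\kappa_T^{1-1/(2k)}/T$. This proves Theorem 5. ∎

Corollary 6 is the case $\kappa=\infty$, together with the observation that a learner can always ignore extra episodes.
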